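# The worst-case price of physical realizability in coherent feedback $H^\infty$ control of disturbance feedforward quantum linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent feedback $H^\infty$ controller is usually made physically realizable by attaching additional vacuum fields to it. This paper determines how much disturbance attenuation is lost, in the worst case, when their number is limited. The plants are stabilizable and detectable quantum linear systems of disturbance feedforward type, without imaginary-axis zeros, as studied by Zhang and Petersen. The controllers are linear, time-invariant and of any finite order. It is shown that forbidding all additional vacuum fields raises the optimal attenuation level by a factor of at most $2^{1/4}$. This constant is best possible, already for stable plants with one control field and two disturbance fields. More generally, the exact worst-case trade-off is obtained for every attenuation level and all numbers of control, disturbance and additional fields. An example shows that no finite factor remains valid if the plant has one further, unmonitored, vacuum field.

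*Key words:* Quantum linear control systems; $H^\infty$ control; physical realizability; performance limits; analytic discs.

## 1 Introduction

In coherent feedback control, the controller is itself a quantum system and must preserve commutation relations. A controller produced by classical synthesis need not do so. The attenuation level promised by classical theory is therefore only a lower bound on what a given quantum architecture can deliver.

Coherent feedback $H^\infty$ control goes back to Ref. [1]. A general solution by two algebraic Riccati equations (AREs) was given in Ref. [2], and a passive version in Ref. [3]. Recently, Zhang and Petersen [4] considered plants in which every output field paired with a disturbance is fed back. This is the disturbance feedforward scenario [5, Section 16.6], and in it they replace the AREs by Lyapunov equations. Their controller has only the vacuum inputs that feed directly through to the control field. They remark that further vacuum inputs may be required, and they infer from a cavity example that physical realizability trades off against attenuation. The size of this trade-off is not determined there.

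Most work on the vacuum inputs concerns a given controller. Sufficiently many additional fields always make it realizable [2]. Ref. [6] finds the least number for a given state-space model, and gives a skew-symmetric ARE whose solvability makes them unnecessary. Ref. [7] characterizes when they leave the controller output unaffected. Ref. [8] gives a factorization test and a necessary frequency response condition; see also Ref. [9] for noise counts at individual frequencies. Optimization over realizable controllers is formulated in Ref. [10] through a constrained Youla parameter. These works do not bound the resulting loss of attenuation.

The contribution of this paper is the exact worst-case loss for the stabilizable and detectable plants of Ref. [4]. Let $\gamma_\star$ be the classical optimal level, and let $\gamma_r$ be the optimal level with $r$ additional vacuum fields. Theorem 2 gives an explicit function $\varphi_r$ such that $\gamma_\star<\varphi_r(\gamma)$ always implies $\gamma_r\le\gamma$, and constructs plants showing that $\varphi_r$ cannot be improved. In particular (Corollary 3),
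$$\gamma_\star\le\gamma_0\le 2^{1/4}\gamma_\star ,$$
and the constant is sharp. Thus the trade-off exists, but it never exceeds about $1.5$ dB, whatever the size of the plant.

The upper bound uses analytic discs. The gluing of discs by a rapidly rotating parameter is taken from Poletsky [11] and Bu and Schachermayer [12]. The use of circular symmetry to control the entire boundary follows an idea of Drinovec Drnovšek and Forstnerič [13, Theorem 5.3]. The versions needed here are proved in full.

Section 2 recalls physical realizability, and Section 3 states the problem and the main result. The lower and upper bounds are proved in Sections 4 and 5. Section 6 treats two optical examples, and Section 7 concludes.

*Notation.* We write $\imath=\sqrt{-1}$ and $s^*$ for the conjugate of a scalar. For a matrix, $X^\#$, $X^\top$, $X^\dagger$ and $\|X\|$ are its conjugate, transpose, adjoint and largest singular value. Vertical stacking is written $[X;Y]$. The numbers of positive and negative eigenvalues of a Hermitian matrix are $n_\pm$, and $\mathbb T$ is the unit circle. Put
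$$\mathbb J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},\qquad \Sigma_k=\imath\mathbb J_k,\qquad F(Q)=\Sigma-Q\Sigma Q^\dagger .$$
Subscripts are omitted when clear, and $\mathbb J,\Sigma$ are block diagonal for a stack of fields. The Hermitian matrix $\Sigma_k$ has eigenvalues $\pm1$, each of multiplicity $k$, and $\Sigma^\#=-\Sigma$.

## 2 Quantum linear systems

In the real quadrature representation, a quantum linear system with identity scattering matrix has the form
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad \mathbf y=C\mathbf x+\mathbf u .$$
It is *physically realizable* [2] if some real, nonsingular, skew-symmetric $\Theta$ satisfies
$$A\Theta+\Theta A^\top+B\mathbb JB^\top=0,\qquad B\mathbb J=-\Theta C^\top. \tag{1}$$
A change of state coordinates brings $\Theta$ to the canonical form $\mathbb J$. Stability and transfer matrices refer to the mean dynamics.

Two consequences of Eq. (1) follow by substitution. First, the transfer matrix $G$ satisfies
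$$G(\imath\omega)\Sigma G(\imath\omega)^\dagger=\Sigma \tag{2}$$
whenever $\imath\omega$ is not an eigenvalue of $A$. Second, the transposed system $(A^\top,C^\top,B^\top)$ is physically realizable, with $-\Theta^{-1}$ in place of $\Theta$.

## 3 Coherent feedback $H^\infty$ control: the trade-off

The plant has $k\ge1$ control fields $\mathbf u$ and $l\ge1$ disturbance fields $\mathbf w_1$:
$$\dot{\mathbf x}=A\mathbf x+B_1\mathbf w_1+B_2\mathbf u,\qquad \mathbf z=C_1\mathbf x+\mathbf u,\qquad \mathbf y=C_2\mathbf x+\mathbf w_1. \tag{3}$$
This is [4, Eq. (21)], with the orthogonal scattering matrices absorbed into $\mathbf z$ and $\mathbf w_1$. Let $A_x=A-B_2C_1$ and $A_y=A-B_1C_2$. Eq. (1) gives $A_x\Theta+\Theta A_y^\top=0$, so $A_y$ is similar to $-A_x^\top$.

**Definition 1.** The plant (3) is *admissible* if it is physically realizable, $(A,B_2)$ is stabilizable, $(C_2,A)$ is detectable, and $A_x$ has no eigenvalue on the imaginary axis.

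Let $\mathcal K_r$ be the class of physically realizable controllers, of any finite order, of the form
$$\dot{\mathbf x}_K=A_K\mathbf x_K+B_K\mathbf y+\tilde B_K\mathbf w_2+\hat B_K\mathbf v,\qquad \mathbf u=C_K\mathbf x_K+\mathbf w_2 .$$
Here $\mathbf w_2$ consists of the $k$ direct feedthrough vacuum fields, and $\mathbf v$ of $r$ additional vacuum fields. The outputs paired with $\mathbf y$ and $\mathbf v$ are unused. The controllers in [4, Eq. (25)] form $\mathcal K_0$. By Eq. (1), a triple $(A_K,B_K,C_K)$ extends to a member of $\mathcal K_0$, with $\tilde B_K=\Theta C_K^\top\mathbb J$, if the ARE of Ref. [6],
$$A_K\Theta+\Theta A_K^\top+B_K\mathbb JB_K^\top-\Theta C_K^\top\mathbb JC_K\Theta=0, \tag{4}$$
has a real, nonsingular, skew-symmetric solution.

Write $K(s)=C_K(sI-A_K)^{-1}B_K$, and let $T$ be the closed-loop transfer matrix from $\mathbf w_1$ to $\mathbf z$. Define $\gamma_r$ as the infimum of $\|T\|_\infty$ over the internally stabilizing members of $\mathcal K_r$. Define $\gamma_\star$ as the infimum over all internally stabilizing real triples $(A_K,B_K,C_K)$. Clearly $\gamma_\star\le\gamma_{r+1}\le\gamma_r$.

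Set
$$m=\min\{k,l\},\qquad d=\min\{m,|k-l|\}.$$
For $d\ge1$ and $\gamma>1$, let $\tau(\gamma)$ be the unique root $t\in(0,1)$ of
$$(\gamma^2-1)\,t^{m+d}+2t^d=\frac{(\gamma^2+1)^2}{2\gamma^2}. \tag{5}$$
The root exists because the left side increases from $0$ to $\gamma^2+1$ on $[0,1]$. Define
$$\varphi_r(\gamma)=\begin{cases}\gamma\,\tau(\gamma)^{(d-r)/2},&\gamma>1\text{ and }r<d,\\ \gamma,&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Fix $k,l\ge1$, $r\ge0$ and $\gamma>0$.*

*(i) Every admissible plant with $\gamma_\star<\varphi_r(\gamma)$ has $\gamma_r\le\gamma$.*

*(ii) For every $g>\varphi_r(\gamma)$ there is an admissible plant with $\gamma_\star<g$ for which no stabilizing controller in $\mathcal K_r$ achieves $\|T\|_\infty\le\gamma$. If $\max\{k,l\}\ge2m$, this plant can be chosen Hurwitz stable.*

**Corollary 3.** *Every admissible plant satisfies $\gamma_0\le2^{1/4}\gamma_\star$. More precisely, $\gamma_r=\gamma_\star$ if $r\ge d$ or $\gamma_\star<1$, and*
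$$\gamma_r\le2^{(d-r)/(4d)}\,\gamma_\star\qquad\text{for }r<d. \tag{6}$$
*If $\max\{k,l\}\ge2m$, the constant in Eq. (6) is best possible for each $r$, even among Hurwitz stable plants.*

*Proof.* The equality is immediate from Theorem 2(i). At $t^d=2^{-1/2}$, the left side of Eq. (5) is at most $(\gamma^2-1)/2+\sqrt2$, while the right side exceeds $\gamma^2/2+1$. Hence $\tau^d>2^{-1/2}$, and Eq. (6) follows from part (i). If $\max\{k,l\}\ge 2m$, then $d=m$ and $\tau^{2d}\to1/2$ as $\gamma\to\infty$. Part (ii) then gives sharpness. $\Box$

For instance, let $k=1$, $l=2$ and $r=0$. Then $\varphi_0(2)=1.7208\ldots$, and this is exactly the classical level below which $\gamma_0\le2$ is guaranteed.

Transposing both plant and controller exchanges $k$ and $l$. It preserves admissibility, internal stability, $r$ and $\|T\|_\infty$. We therefore assume $k\le l$ from now on, so that $m=k$ and $k+d=\min\{l,2k\}$. For $\gamma>1$, put
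$$\alpha=\frac{\gamma^2}{\gamma^2-1},\qquad \beta=\frac{\gamma^2}{\gamma^2+1}.$$
Then $\alpha>\beta>1/2$, and Eq. (5) becomes
$$\beta t^{k+d}+(\alpha-\beta)t^d=\alpha-\tfrac12. \tag{7}$$

Both bounds start from the next lemma. It transfers to the closed loop an inertia condition of the kind used in Ref. [8].

**Lemma 4.** *Let $K$ stabilize a physically realizable plant (3). There is a stable square transfer matrix $L$ such that $F(T)=LF(K)L^\dagger$ on the imaginary axis, away from the poles of $K$. If the controller belongs to $\mathcal K_r$, then $n_-(F(T(\imath\omega)))\le k+r$ for all $\omega$. The same bound holds for $F(K(\imath\omega))$ wherever it is defined.*

*Proof.* Let $P=[P_{zw}\;P_{zu};\,P_{yw}\;P_{yu}]$ be the plant transfer matrix, and let $L=P_{zu}(I-KP_{yu})^{-1}$. This is the closed-loop map to $\mathbf z$ from a signal added to $\mathbf u$, so it is stable. Since $[I\;\;LK]P=[T\;\;L]$, Eq. (2) gives
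$$\Sigma+LK\Sigma K^\dagger L^\dagger=T\Sigma T^\dagger+L\Sigma L^\dagger,$$
which is the first claim. For a controller in $\mathcal K_r$, Eq. (2) gives $F(K)=N\Sigma N^\dagger$, where $N$ is the transfer matrix from the $k+r$ vacuum fields to $\mathbf u$. This proves the inertia bounds. The finitely many exceptional frequencies are covered by continuity. $\Box$

## 4 Coherent feedback $H^\infty$ control: the lower bound

We first show that a plant can prescribe the value of $T$ at a point of the right half-plane, and little else.

**Lemma 5.** *Let $M\in\mathbb C^{2k\times2l}$ with $F(M)$ nonsingular, and let $\varepsilon>0$. There are an admissible plant with $\gamma_\star\le\|M\|+\varepsilon$ and a point $s_1$ with $\operatorname{Re}s_1>0$ such that $\|T(s_1)-M\|<\varepsilon$ for every stabilizing controller. The plant can be chosen Hurwitz stable if*
$$M\Sigma M^\top=0\quad\text{and}\quad M\Sigma M^\dagger\text{ is real}. \tag{8}$$

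*Proof.* Take finitely many pairs $(s_a,M_a)$, closed under conjugation, with distinct $s_a$ in the open right half-plane. Write the equations
$$\dot\xi_a=s_a\xi_a+\mathbf z-M_a\mathbf w_1$$
in real coordinates as $\dot{\mathbf x}=A_x\mathbf x+B_1\mathbf w_1+B_2\mathbf z$. The pair $(A_x,B_2)$ is controllable. With $g_1=\|M\|+\varepsilon$, solve
$$A_x\Theta+\Theta A_x^\top=B_2\mathbb JB_2^\top-B_1\mathbb JB_1^\top,\qquad A_x\Xi+\Xi A_x^\top=B_2B_2^\top-g_1^{-2}B_1B_1^\top .$$
In the coordinates $\xi$, the Hermitian matrices $\imath\Theta$ and $\Xi$ have the blocks
$$\Pi_{ab}=\frac{\Sigma-M_a\Sigma M_b^\dagger}{s_a+s_b^*},\qquad \Xi_{ab}=\frac{I-g_1^{-2}M_aM_b^\dagger}{s_a+s_b^*}. \tag{9}$$

Suppose that $\Theta$ is nonsingular and $\Xi>0$. Define $C_1,C_2,A$ by
$$\Theta C_1^\top=-B_2\mathbb J,\qquad \Theta C_2^\top=-B_1\mathbb J,\qquad A=A_x+B_2C_1 .$$
Then Eq. (1) holds and $A_y$ is Hurwitz, so the plant is admissible. The closed-loop map from $\mathbf w_1$ to $\xi_a$ is $(T(s)-M_a)/(s-s_a)$. Internal stability therefore forces $T(s_a)=M_a$.

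The state feedback $u=-(C_1+B_2^\top\Xi^{-1})x$ gives a state matrix $A_c$ with
$$A_c\Xi+\Xi A_c^\top=-B_2B_2^\top-g_1^{-2}B_1B_1^\top .$$
Hence $A_c$ is Hurwitz, and $\frac{d}{dt}x^\top\Xi^{-1}x\le g_1^2|w_1|^2-|z|^2$. The observer $\dot{\hat x}=A_y\hat x+B_1y+B_2u$ has a stable error that is not driven by $w_1$. Feeding back $\hat x$ shows that $\gamma_\star\le g_1$.

Now take $s_1=s_2^*=1+\imath\Omega$ and $M_1=M_2^\#=M$. As $\Omega\to\infty$, the off-diagonal blocks in Eq. (9) tend to zero. The diagonal blocks of $\Pi$ are fixed and nonsingular, and those of $\Xi$ are fixed and positive definite. This proves the first assertion.

Under Eq. (8), add the node $s_3=\Omega^2$ and use instead the values
$$M_a=G(s_a),\qquad G(s)=\frac{s_3}{s+s_3}\big(\eta_2(s)M+\eta_1(s)M^\#\big),\qquad \eta_a(s)=\frac{s-s_a}{s+s_a^*}.$$
The function $G$ is real rational. The three values tend to $M$, $M^\#$ and $\operatorname{Re}M$, and $F(\operatorname{Re}M)=\Sigma$. Scale block row and block column $a$ in Eq. (9) by $(2\operatorname{Re}s_a)^{1/2}$. The limits are again block diagonal, so $\Theta$ is nonsingular and $\Xi>0$ for large $\Omega$.

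It remains to find the spectrum of $A$. With $\eta=\eta_1\eta_2\eta_3$, partial fractions give scalars $c_b$ such that
$$\frac1\eta=1-\sum_b\frac{c_b}{s-s_b},\qquad \frac G\eta=-\sum_b\frac{c_bM_b}{s-s_b}.$$
Evaluating the first identity at $-s_a^*$ yields $\sum_bc_b^*/(s_a+s_b^*)=-1$. By Eq. (8), $G\Sigma G^\dagger=0$ on the imaginary axis. The second identity then yields
$$G(s)\,\Sigma\sum_b\frac{c_b^*M_b^\dagger}{s+s_b^*}\equiv0 .$$
Setting $s=s_a$, we obtain $\sum_b\Pi_{ab}c_b^*=-\Sigma$. This is the equation defining $C_1$, so $\mathbf z=\mathbf u+\sum_bc_b\xi_b$. The eigenvalues of $A$ are consequently the zeros $-s_a^*$ of $1/\eta$. $\Box$

Choose isometries $E\in\mathbb C^{2k\times(k+d)}$ and $V\in\mathbb C^{2l\times(k+d)}$ with
$$\Sigma_kE=E\operatorname{diag}(I_d,-I_k),\qquad \Sigma_lV=V.$$
Let $\gamma>1$ and $j=d-r\ge1$. For a square matrix $Z$ of order $k+d$, with first $d$ rows $Z_1$, put
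$$\psi(Z)=\beta\det(ZZ^\dagger)^{1/j}+(\alpha-\beta)\det(Z_1Z_1^\dagger)^{1/j}.$$

**Lemma 6.** *If a stabilizing controller in $\mathcal K_r$ achieves $\|T\|_\infty\le\gamma$, then $Z(s)=E^\dagger T(s)V/\gamma$ satisfies $\psi(Z(s))\le\alpha-\frac12$ for $\operatorname{Re}s\ge0$.*

*Proof.* Let $s=\imath\omega$ and $W=\operatorname{diag}(\alpha I_d,\beta I_k)$. From $\Sigma_l\ge2VV^\dagger-I$ and $\|T\|\le\gamma$ we obtain
$$\gamma^{-2}E^\dagger F(T)E\le2(I-ZZ^\dagger)-W^{-1}.$$
By Lemma 4, the right side has at least $j$ nonnegative eigenvalues. The positive semidefinite matrix $2W^{1/2}(I-ZZ^\dagger)W^{1/2}$ therefore dominates an orthogonal projection of rank $j$. So there is a matrix $X$ with $j$ columns such that
$$ZZ^\dagger\le I-XX^\dagger,\qquad X^\dagger WX=\tfrac12I_j.$$
Let $X_1$ consist of its first $d$ rows. Monotonicity of the determinant and the arithmetic–geometric mean inequality give
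$$\begin{aligned}\psi(Z)&\le\beta\det(I_j-X^\dagger X)^{1/j}+(\alpha-\beta)\det(I_j-X_1^\dagger X_1)^{1/j}\\ &\le\tfrac1j\operatorname{tr}(\alpha I_j-X^\dagger WX)=\alpha-\tfrac12 .\end{aligned}$$
By the Cauchy–Binet formula, each determinant in $\psi(Z(s))$ is the squared norm of a holomorphic vector. Positive powers of such norms are subharmonic. The maximum principle extends the bound to the half-plane. $\Box$

*Proof of Theorem 2(ii).* Choose $c\ne1$ with $\varphi_r(\gamma)<c<g$, and let $M=cEV^\dagger$. Then $\|M\|=c$, and $F(M)=\Sigma-c^2EE^\dagger$ is nonsingular. If $l\ge2k$, then $EE^\dagger=I$. Since $V^\dagger V^\#=0$, Eq. (8) holds in that case. Take the plant of Lemma 5 with $\varepsilon$ small, so that $\gamma_\star<g$.

If $\varphi_r(\gamma)=\gamma$, then already $\|T(s_1)\|>\gamma$. Otherwise $t=(c/\gamma)^{2/j}$ exceeds $\tau(\gamma)$, and Eq. (7) gives
$$\psi(cI/\gamma)=\beta t^{k+d}+(\alpha-\beta)t^d>\alpha-\tfrac12 .$$
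For small $\varepsilon$ the same inequality holds for $\psi(Z(s_1))$. Lemma 6 then excludes $\|T\|_\infty\le\gamma$. $\Box$

## 5 Coherent feedback $H^\infty$ control: the upper bound

The aim is to modify a classical closed loop until $F$ is nonsingular at every frequency. Subsection 5.1 does this at a single frequency. Subsection 5.2 assembles these modifications into an achievable transfer matrix, and Subsection 5.3 realizes the controller.

We may assume $r\le d$. Fix any $\gamma'>\gamma$, and define the open sets
$$\mathcal D=\{[M\;N]:M\in\mathbb C^{2k\times2l},\ N\in\mathbb C^{2k\times2r},\ \|M\|<\gamma'\},$$
$$\mathcal O_\pm=\{Q\in\mathcal D:n_\pm(F(Q))\ge k\},\qquad \mathcal G=\mathcal O_+\cap\mathcal O_- .$$
The block $N$ will be the closed-loop response to $\mathbf v$. The matrix $F$ is nonsingular on $\mathcal G$. Conjugation exchanges $\mathcal O_+$ and $\mathcal O_-$.

### 5.1 A single frequency

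A *disc* is a matrix function $f(\zeta)$, continuous for $|\zeta|\le1$ and holomorphic for $|\zeta|<1$. Its *centre* is $f(0)$ and its *boundary* is $f(\mathbb T)$. For an open set $\mathcal Y=\mathcal Y^{(0)}$, let $\mathcal Y^{(n+1)}$ be the set of centres of discs with boundary in $\mathcal Y^{(n)}$. These sets are open and increasing; denote their union by $\widehat{\mathcal Y}$. By compactness, a disc with boundary in $\widehat{\mathcal Y}$ has its centre in $\widehat{\mathcal Y}$.

The first lemma lets us treat positive and negative eigenvalues separately.

**Lemma 7.** *The set $\mathcal G$ is connected, and $\widehat{\mathcal O}_+\cap\widehat{\mathcal O}_-\subset\widehat{\mathcal G}$.*

*Proof.* Let $\mathcal S=\mathcal D\setminus(\mathcal O_+\cup\mathcal O_-)$. At $Q\in\mathcal S$, the kernel of $F(Q)$ has dimension $q\ge2$. If the columns of $U$ form a basis of it, then $Q\Sigma Q^\dagger U=\Sigma U$, so $\Sigma Q^\dagger U$ has full column rank. Hence the derivative of $U^\dagger F(\cdot)U$ at $Q$ maps onto the Hermitian matrices of order $q$. It follows that $\mathcal S$ lies in a finite union of real submanifolds of codimensions $q^2\ge4$. Since $\mathcal D$ is convex, $\mathcal O_+\cup\mathcal O_-$ is simply connected.

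Given $Q\in\mathcal O_+$, shrink its component $Q(I+\Sigma)/2$ to zero. This increases $F$, and ends with $F\ge\Sigma$. Now shrink the other component to zero, which preserves $F\ge\Sigma$. The whole path stays in $\mathcal O_+$. Thus $\mathcal O_+$ is connected, and so is $\mathcal O_-$. The Mayer–Vietoris sequence shows that $\mathcal G$ is connected.

Next we prove $\mathcal O_+^{(n)}\cap\mathcal O_-\subset\widehat{\mathcal G}$ by induction. The case $n=0$ is trivial. Let $f$ have boundary in $\mathcal O_+^{(n)}$ and centre $Q\in\mathcal O_-$, and suppose $Q\notin\widehat{\mathcal G}$. Approximate $f$ by a polynomial with the same centre, and add $\zeta Q'$ with $Q'$ small and generic. By the codimension bound, we may assume that $f$ avoids $\mathcal S$. The compact sets
$$\mathcal Z_\pm=\{\zeta:|\zeta|\le 1,\ f(\zeta)\notin\widehat{\mathcal G}\cup\mathcal O_\pm\}$$
are then disjoint, and $f(\zeta)\in\widehat{\mathcal G}$ outside their union. Moreover $0\in\mathcal Z_+$, and $\mathcal Z_+$ misses $\mathbb T$ by the induction hypothesis.

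Take a smooth function equal to $1$ near $\mathcal Z_+$ and to $0$ near $\mathcal Z_-\cup\mathbb T$. An intermediate regular level set contains a Jordan curve surrounding $0$. Compose $f$ with a Riemann map, fixing $0$, onto the interior of this curve. The result is a disc with centre $Q$ and boundary in $\widehat{\mathcal G}$, a contradiction.

The same argument applies with the signs exchanged. Hence $(\widehat{\mathcal O}_+\cap\widehat{\mathcal O}_-)\setminus\mathcal S\subset\widehat{\mathcal G}$. Finally, any $Q\in\widehat{\mathcal O}_+\cap\widehat{\mathcal O}_-$ is the centre of a small generic disc $Q+\zeta Q'$ with boundary in this set. $\Box$

Say that $Q$ *moves into* a set if $Q\in\widehat{\mathcal Y}$ for every open $\mathcal Y$ containing that set. The centre of a disc moves into its boundary. Moves can be composed, and they are preserved by complex affine maps. In particular, some rows of a matrix can be moved while the others are kept fixed.

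**Lemma 8.** *Let $1\le j\le q$ and $0<x<1$. Let $[R;S]$ have orthonormal rows, $q$ in $R$ and $j$ in $S$, and let $V$ have $j$ columns. Then $\sqrt x\,R$ moves into the set of $R'$ for which there exist $S'$ and a unitary $U$ with*
$$[R';S']=U[R;S],\qquad S'V=x^{q/(2j)}SV .$$

*Proof.* The statement is unaffected by multiplying $R$ or $S$ on the left by a unitary matrix, or $V$ on the right by an invertible matrix.

First let $q=j=1$. We may write $(RV,SV)=\mu(\sin\theta,\cos\theta)$ with $\mu\ge0$ and $0\le\theta\le\pi/2$. Put
$$a=R\sin\theta+S\cos\theta,\quad b=R\cos\theta-S\sin\theta,\quad c=\sqrt x\cos\theta,\quad \sigma=\sqrt{1-c^2}.$$
Then $aV=\mu$ and $bV=0$. Let $h$ be an automorphism of the unit disc with $h(0)=\sqrt x\sin\theta/\sigma<1$. The disc $R'=\sigma h(\zeta)a+cb$ has centre $\sqrt xR$. On $\mathbb T$, the row $S'=ca-\sigma h(\zeta)^*b$ has the required properties.

In general, diagonalize the Gram matrices $(RV)^\dagger RV$ and $(SV)^\dagger SV$ simultaneously by congruence. Then rotate $S$ so that $SV$ is diagonal. We perform $j$ rounds, each of which removes a factor $x^{1/(2j)}$ from the scalar multiplying $R$.

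In round $i$, first rotate $R$ so that $RV$ is a diagonal block above $q-j$ zero rows. Then apply the scalar case, with $x^{1/j}$ in place of $x$, to each row of $R$ in turn. Row $n\le j$ is paired with row $n$ of $S$ and column $n$ of $V$. Every other row is paired with row $i$ of $S$ and column $i$ of $V$.

The two paired rows annihilate all other columns of $V$, so $SV$ stays diagonal. The Gram matrix of $RV$ also stays diagonal, because the sum of the two Gram matrices is unchanged. Over all rounds, each row of $S$ is used $j+(q-j)=q$ times. Hence $SV$ is multiplied by $x^{q/(2j)}$. $\Box$

**Lemma 9.** *If $\|M\|<\varphi_r(\gamma)$, then $[M\;0]\in\widehat{\mathcal G}$.*

*Proof.* If $\gamma\le1$, then $\|M\Sigma M^\dagger\|<1$ and $[M\;0]\in\mathcal G$. So let $\gamma>1$. By Lemma 7 and conjugation, it suffices to prove $[M\;0]\in\widehat{\mathcal O}_+$ for all such $M$.

It is enough to move $M$ into the set of $M'$ with
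$$\|M'\|\le\gamma,\qquad n_+(F(M'))\ge k-r. \tag{10}$$
Indeed, $-N\Sigma_rN^\dagger$ can be any positive semidefinite matrix of rank at most $r$. For suitable $N$, the disc $[M'\;\zeta N]$ therefore has boundary in $\mathcal O_+$.

Choose $x$ with $\|M\|<\gamma\sqrt x<\varphi_r(\gamma)$. Replace each singular value of $M$ by $\gamma\sqrt x$ times a disc automorphism, keeping the value at $0$. This moves $M$ into the matrices $\gamma\sqrt xR$ with $RR^\dagger=I$. Fix such an $R$, and put $j=d-r$.

The range of $R^\dagger$ meets the negative eigenspace of $\Sigma_l$ in dimension at least $\max\{0,2k-l\}=k-d$. Choose an isometry $E_0$, with $k-d$ columns, such that $V_0=R^\dagger E_0$ satisfies $\Sigma_lV_0=-V_0$. A dimension count lets us complete $E_0$ to a unitary matrix $[E_0\;E_1\;E_2]$ in which $E_1$ has $d$ columns and $\Sigma_kE_1=E_1$. Then $E_2$ has $k$ columns. Write $R_i=E_i^\dagger R$.

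Since $l\ge k$, there is an isometry $V$ with $j$ columns such that $\Sigma_lV=-V$ and $V_0^\dagger V=0$. Since $2l-2k\ge j$, there is a matrix $S$ with $j$ rows such that $[R;S]$ has orthonormal rows whose span contains the rows of $V^\dagger$. With $Y_i=R_iV$ and $\Gamma=(SV)^\dagger SV$, this gives
$$Y_1^\dagger Y_1+Y_2^\dagger Y_2+\Gamma=I_j .$$

If $j=0$, move $\sqrt xR$ to a unimodular multiple $R'$ of $R$ by a disc automorphism. If $j\ge1$, do this to $R_0$ only. Then apply Lemma 8 to $(R_1,S)$, obtaining $(R_1',S')$, and next to $(R_2,S')$. The resulting matrix $R'=\sum_iE_iR_i'$ has orthonormal rows. With $t=x^{1/j}<\tau(\gamma)$ and $Y_i'=R_i'V$, we have
$$Y_1'^\dagger Y_1'=Y_1^\dagger Y_1+(1-t^d)\Gamma,\qquad Y_2'^\dagger Y_2'=Y_2^\dagger Y_2+t^d(1-t^k)\Gamma .$$
By Eq. (7) and $\alpha>\beta>1/2$,
$$\alpha Y_1'^\dagger Y_1'+\beta Y_2'^\dagger Y_2'\ge\beta(I-\Gamma)+\big[\alpha-(\alpha-\beta)t^d-\beta t^{k+d}\big]\Gamma>\tfrac12I. \tag{11}$$

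In either case, set $X=R'[V_0\;V]$, which has $k-r$ columns, and $W=\beta I+(\alpha-\beta)E_1E_1^\dagger$. The matrix $X^\dagger WX$ is block diagonal. Its blocks are $\beta I_{k-d}$ and, if $j\ge1$, the left side of Eq. (11). Hence $X^\dagger WX>I/2$.

Finally, $\Sigma_k\ge2E_1E_1^\dagger-I$ and $R'\Sigma_lR'^\dagger\le I-2XX^\dagger$. Therefore
$$\gamma^{-2}F(\gamma R')\ge2XX^\dagger-W^{-1}.$$
The right side has $k-r$ positive eigenvalues, so $M'=\gamma R'$ satisfies Eq. (10). $\Box$

### 5.2 All frequencies

We use the variable $\lambda=(s-1)/(s+1)$, in which $s=\infty$ becomes $\lambda=1$. Let $p$ be a real polynomial with all its zeros in $|\lambda|<1$. Let $\mathcal I$ be the set of real matrix polynomials divisible by $(\lambda-1)p(\lambda)$.

**Lemma 10.** *Let $\mathcal Y$ be a connected open set of matrices that contains $0$ and is invariant under conjugation and under multiplication by unimodular scalars. Let $Q_0$ be real rational without poles in $|\lambda|\le1$, with $Q_0(1)=0$ and $Q_0(\mathbb T)\subset\widehat{\mathcal Y}$. Then some $Q\in Q_0+\mathcal I$ satisfies $Q(\mathbb T)\subset\mathcal Y$.*

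*Proof.* Each $\mathcal Y^{(n)}$ inherits the hypotheses on $\mathcal Y$. For connectedness, note that every interior point of a disc is the centre of a reparametrization of it. By compactness and induction, we may therefore assume $Q_0(\mathbb T)\subset\mathcal Y^{(1)}$.

Call $\Phi(\lambda,\zeta)$ a *family* if it is continuous for $\lambda\in\mathbb T$ and $|\zeta|\le1$, is a disc in $\zeta$, and satisfies
$$\Phi(\lambda,0)=\Phi(1,\zeta)=0,\qquad \Phi(\lambda^*,\zeta^*)=\Phi(\lambda,\zeta)^\#.$$
For a family, the uniform distance on $\mathbb T$ from $\Phi(\lambda,\lambda^n)$ to $\mathcal I$ tends to zero as $n\to\infty$. To see this, approximate $\Phi/(\zeta p(\lambda))$ by a Fejér mean $\Psi$. This is a real Laurent polynomial in $\lambda$ and a polynomial in $\zeta$. For large $n$, the function $\lambda^np(\lambda)[\Psi(\lambda,\lambda^n)-\Psi(1,\lambda^n)]$ lies in $\mathcal I$ and gives the approximation.

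*Step 1: all frequencies outside short arcs.* Divide the upper semicircle into finitely many closed arcs $I_a$, and choose discs $f_a$ centred at $0$, such that $Q_0(I_a)+f_a(\mathbb T)\subset\mathcal Y$. Choose a compact path-connected set $\mathcal C\subset\mathcal Y$ that has both invariances and contains $0$ and a neighbourhood of these sets.

Let $\mathcal E$ be a conjugation-symmetric union of short open arcs around the division points, including $\pm1$. Let $\chi:\mathbb T\to[0,1]$ be continuous, vanish at the division points, and equal $1$ off $\mathcal E$. The functions $\chi(\lambda)f_a(\zeta)$ on $I_a$, extended by symmetry, form a family. We obtain $Q_1\in Q_0+\mathcal I$ with
$$Q_1(\mathbb T\setminus\mathcal E)\subset\mathcal C,\qquad \|Q_1\|_\infty\le c .$$
Here $c$ is independent of $\mathcal E$, and we take it to bound $\mathcal C$ as well. Fix $\delta\in(0,1)$, also independent of $\mathcal E$, such that $\mathcal Y$ contains the closed $4c\delta$-neighbourhood of $\mathcal C$.

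*Step 2: the short arcs.* Choose a continuous $Y:\mathbb T\to\mathcal C$ with $Y=Q_1$ off $\mathcal E$, $Y(\pm1)=0$ and $Y(\lambda^*)=Y(\lambda)^\#$. Let $h$ be a scalar outer function with $h(0)>0$ and a smooth, positive, symmetric modulus on $\mathbb T$. We require $|h|<1$ on $\mathbb T$ and $|h|\le\delta$ on $\mathcal E$. As $\mathcal E$ shrinks, we can arrange $\int_{\mathbb T}\log|h|\to0$. Then $h\to1$ locally uniformly in $|\lambda|<1$.

Put $\mu(\lambda,\zeta)=(h(\lambda)+\zeta)/(1+h(\lambda)^*\zeta)$. Then $(\mu-h)Y$ is a family. For $|\zeta|=1$ we have $|\mu|=1$, so
$$hQ_1+(\mu-h)Y=\mu Y+h(Q_1-Y) \tag{12}$$
lies within $2c\delta$ of $\mathcal C$.

The function $(h-1)Q_1$ vanishes at $1$ and tends to zero locally uniformly. Its Hermite interpolation polynomial at the zeros of $(\lambda-1)p$ is thus real and tends to zero. The remainder is $p$ times a disc that has real Taylor coefficients and vanishes at $1$. It is therefore a uniform limit of elements of $\mathcal I$.

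Consequently, for $\mathcal E$ short enough, $hQ_1$ is within $c\delta$ of $Q_0+\mathcal I$. Fix such an $\mathcal E$ and set $\zeta=\lambda^n$ in Eq. (12). For large $n$, the term $(\mu-h)Y$ is within $c\delta$ of $\mathcal I$. This gives $Q\in Q_0+\mathcal I$ whose values on $\mathbb T$ are within $4c\delta$ of $\mathcal C$. $\Box$

### 5.3 Physical realization

Ref. [6] solves Eq. (4) by an invariant subspace, assuming that certain blocks of a basis are invertible. We show that extra states and a small perturbation remove this assumption.

**Lemma 11.** *Suppose a real triple stabilizes a physically realizable plant (3), and $F(T(\imath\omega))$ is nonsingular for all $\omega$. Then $T$ is an $H^\infty$ limit of closed-loop transfer matrices of stabilizing controllers in $\mathcal K_0$.*

*Proof.* In this proof, $(A,B,C)$ denotes the controller triple. The hypotheses are open conditions on it, and $T$ depends continuously on it in $H^\infty$. We may thus assume that $A$ has no imaginary eigenvalue. By Lemma 4, $F(K(\imath\omega))$ is nonsingular for all $\omega$. Put
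$$H=\begin{bmatrix}A^\top&-C^\top\mathbb JC\\-B\mathbb JB^\top&-A\end{bmatrix},\qquad \Upsilon=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$
If $H[a;b]=\imath\omega[a;b]$, elimination gives $F(K(-\imath\omega))\mathbb JCb=0$. Hence $Cb=0$, and then $a=b=0$. So $H$ has no imaginary eigenvalue. Also $H^\top\Upsilon+\Upsilon H=0$.

Let $N$ be the order of $A$. Consider a real $N$-dimensional spectral subspace of $H$ on which no two eigenvalues sum to zero, such as the stable subspace. For a basis $U=[X;Y]$, write $HU=U\Lambda$. Then $U^\top\Upsilon U$ solves a nonsingular homogeneous Lyapunov equation, so $U^\top\Upsilon U=0$. If $X$ and $Y$ are invertible, $\Theta=YX^{-1}$ is nonsingular and skew-symmetric, and it solves Eq. (4). We must therefore make $p_1=\dim\ker X$ and $p_2=\dim\ker Y$ vanish.

*Step 1: parity.* Add one or two decoupled stable states so that $N$ is even. Choose the pole $-\nu$ of the last one so that $\pm\nu$ are simple eigenvalues of $H$. Replacing $-\nu$ by $\nu$ in the stable subspace increases $p_1$ by one. We can thus choose the subspace with $p_1$ even.

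The maximal isotropic subspaces of a nondegenerate symmetric form on $\mathbb C^{2N}$ form two connected components. Two subspaces lie in the same component exactly when the dimension of their intersection has the parity of $N$ [14, Theorem 22.14]. Apply this to our subspace and the ranges of $[I;0]$ and $[0;I]$. It follows that $p_2$ is even too, and that both numbers stay even under small perturbations of $(A,B,C)$.

*Step 2: genericity.* Among the controllable and observable triples in a small open neighbourhood, choose one minimizing $p_1+p_2$. By upper semicontinuity, $p_1$ and $p_2$ are constant near it. We show that $p_1,p_2\le1$, which completes the proof.

Choose $U$ smoothly, and let a dot denote the derivative along a variation of the triple. The matrix $S=U^\top\Upsilon\dot U$ is skew-symmetric. Differentiating $HU=U\Lambda$ gives
$$U^\top\Upsilon\dot HU=\Lambda^\top S+S\Lambda. \tag{13}$$
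Since $X$ has constant rank, $\dot X\ker X\subset\operatorname{range}X$. Together with $Y^\top X=-X^\top Y$, this shows that the form $S$ vanishes on $\ker X\times\ker X$. Likewise it vanishes on $\ker Y\times\ker Y$. The two kernels intersect trivially. Hence the left sides of Eq. (13) form a subspace of the skew-symmetric matrices of codimension at least $\binom{p_1}2+\binom{p_2}2$.

Let $Z$ be skew-symmetric and trace-orthogonal to this subspace. Varying $A$, $B$ and $C$ separately gives
$$YZX^\top=0,\qquad B^\top XZX^\top=0,\qquad CYZY^\top=0 .$$
The columns of $ZY^\top$ thus lie in $\mathcal N_1=\ker X\cap\ker CY$, and those of $ZX^\top$ lie in $\mathcal N_2=\ker Y\cap\ker B^\top X$. As $[X^\top\;Y^\top]$ is onto, the range of $Z$ lies in $\mathcal N_1\oplus\mathcal N_2$. The equation $YZX^\top=0$ forces the mixed block of $Z$ to vanish. Consequently
$$\binom{p_1}2+\binom{p_2}2\le\binom{\dim\mathcal N_1}2+\binom{\dim\mathcal N_2}2 .$$

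If $p_1\ge2$, this forces $\mathcal N_1=\ker X$. The two block rows of $HU=U\Lambda$ then show that $Y\ker X$ is a nonzero $A$-invariant subspace of $\ker C$, contradicting observability. If $p_2\ge2$, then similarly $X\ker Y$ is a nonzero $A^\top$-invariant subspace of $\ker B^\top$, contradicting controllability. $\Box$

*Proof of Theorem 2(i).* Augment the plant by $r$ disturbance fields that do not interact with it and pass directly to $\mathbf y$. The augmented plant is admissible, with the same $A_x$ and $A_y$. A controller in $\mathcal K_0$ for it is a controller in $\mathcal K_r$ for the original plant.

Choose a stabilizing triple for the original plant whose closed loop satisfies $\|T_0\|_\infty<\varphi_r(\gamma)$. For the augmented plant it gives $Q_0=[T_0\;0]$.

By the observer-based Youla parameterization [5, Chapter 12], the closed loops of stabilizing triples are $Q_0+T_2\Delta T_3$, with $\Delta$ real rational, stable and strictly proper. Here $T_2$ and $T_3$ are stable and square, with identity feedthrough. Their inverses have state matrices $A_x$ and $A_y$.

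Let the zeros of $p$ be the images, in the variable $\lambda$, of the right half-plane eigenvalues of $\operatorname{diag}(A_x,A_y)$, counted with multiplicity. For $Q\in Q_0+\mathcal I$, the matrix $T_2^{-1}(Q-Q_0)T_3^{-1}$ is stable and strictly proper. So every such $Q$ is the closed loop of a stabilizing triple.

Lemma 9 gives $Q_0(\mathbb T)\subset\widehat{\mathcal G}$. By Lemmas 7 and 10, some $Q=[T\;N]\in Q_0+\mathcal I$ has all its boundary values in $\mathcal G$. Thus $\|T\|_\infty<\gamma'$, and $F(Q)$ is nonsingular at every frequency. Lemma 11, applied to the augmented plant, gives $\gamma_r<\gamma'$. Finally, let $\gamma'\downarrow\gamma$. $\Box$

## 6 Examples

### 6.1 Example 1: empty cavity

The cavity of [4, Section 5.1] has decay rates $\kappa_1<\kappa_2$ and $\gamma_\star=\sqrt{\kappa_1/\kappa_2}$. Corollary 3 predicts $\gamma_0=\gamma_\star$, which can be checked directly. For $\gamma_\star<\gamma<1$, the controller computed there has the following coefficients, each multiplying $I_2$:
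$$B_K=-\sqrt{\kappa_1},\qquad C_K=\frac{\sqrt{\kappa_2}\,\kappa_1(1-\gamma^2)}{\gamma^2\kappa_2-\kappa_1},\qquad A_K=\frac{\kappa_1-\kappa_2}2-\sqrt{\kappa_2}\,C_K .$$
With $\Theta=\theta\mathbb J_1$, Eq. (4) reads $C_K^2\theta^2+2A_K\theta+B_K^2=0$. This has a positive root, because $-A_K>|B_KC_K|$. After rescaling its state, the one-mode controller is therefore physically realizable for every such $\gamma$.

The loss observed in Ref. [4] comes from fixing $\theta=1$. An unavoidable loss appears for the plants of Section 4.

### 6.2 Example 2: two cavities with an unmonitored field

The disturbance feedforward structure cannot be dropped from Corollary 3. In annihilation operator form, consider two detuned cavities traversed in turn by a vacuum field $\mathbf e$ whose output is lost:
$$\dot{\mathbf a}_1=(\imath-2)\mathbf a_1-\mathbf w_1-\sqrt3\,\mathbf e,\qquad \mathbf y=\mathbf a_1+\mathbf w_1,$$
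$$\dot{\mathbf a}_2=(\imath-2)\mathbf a_2-\mathbf u-\sqrt3\,(\sqrt3\,\mathbf a_1+\mathbf e),\qquad \mathbf z=\mathbf a_2+\mathbf u .$$
As in Ref. [2], $\mathbf e$ is not counted as a disturbance. The plant is passive and stable, and $P_{yu}=0$, so every stabilizing controller is stable.

In annihilation–creation coordinates, $\Sigma=\operatorname{diag}(1,-1)$ and $T=P_0(K-K_0)P_0$, where
$$P_0=\operatorname{diag}\Big(\frac{s+1-\imath}{s+2-\imath},\frac{s+1+\imath}{s+2+\imath}\Big),\qquad K_0=\operatorname{diag}\Big(\frac{-3}{(s+1-\imath)^2},\frac{-3}{(s+1+\imath)^2}\Big).$$
The choice $K=K_0$ gives $\gamma_\star=0$. However, $F(K_0(\imath))=\operatorname{diag}(-8,-16/25)$ is negative definite, whereas Eq. (2) gives $n_-(F(K(\imath)))\le1$ for every stable member of $\mathcal K_0$. Thus $K(\imath)$ stays a fixed positive distance from $K_0(\imath)$. Since $P_0(\imath)$ is invertible, $\gamma_0>0$, and no bound of the form $\gamma_0\le c\gamma_\star$ holds.

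## 7 Conclusions

For admissible disturbance feedforward plants, the worst-case trade-off between attenuation and the number of additional vacuum fields is given exactly by Eq. (5). The classical level cannot always be approached within the controller architecture of Ref. [4], but $2^{1/4}$ times that level always can. The proof of the upper bound gives no estimate of the controller order. Bounding this order, and computing $\gamma_r$ for an individual plant, are left open.
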